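# Spectral Initialization for Phase Retrieval with Arbitrary Incoherent Directions: the Optimal Estimator and the Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a Gaussian signal a spectral method can recover from phaseless measurements when both the method and the sensing vectors may be chosen. The signal is real or complex and the noise channel is arbitrary. The sensing matrix may be deterministic: we only require a bounded norm and pairwise cosines that tend to zero. Our main tool is a sum rule for the Bethe Hessian. It shows that this matrix is optimal within the whole algebra generated by the data, and that the optimal overlap is one minus the inverse moment of its bulk spectrum. We then maximize this overlap over all incoherent designs. At every sampling ratio, the maximum is attained by a random tight frame of a subspace of explicit dimension. For real noiseless measurements in dimension $N$, it equals $0.3196\,T/N$ as long as the number $T$ of measurements is below about $2.33N$.

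## I. Introduction

Optical detectors record intensities and lose phases. Recovering a signal from such data is the phase retrieval problem, and the experimenter often has some freedom in choosing what to measure.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $x\in\mathbb K^N$ be a standard Gaussian vector. It is probed by vectors $a_1,\dots,a_T$, where $T/N\to\delta=1/q\in(0,\infty)$. The *design* $A$ is the matrix with rows $a_k^*$. Given $z=Ax$, we observe independent outputs

$$m_k\sim P_0(\,\cdot\mid |z_k|\,).$$

The noiseless case is $m_k=|z_k|^2$. Iterative algorithms need a starting point $y$ with a positive overlap $|\langle x,y\rangle|^2/(\|x\|^2\|y\|^2)$. Following [2], one usually takes the leading eigenvector of

$$M=\sum_{k=1}^T f(m_k)\,a_ka_k^*.\tag{1}$$

For isotropic Gaussian designs, the overlap was computed in [3], [4]. The best function $f$ was found in [5]. It is $1-1/s$, where

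$$s=s(m):=\mathbb E\big[|Z|^2\mid m\big]$$

and $m$ is the output for a standard Gaussian input $Z$. The same function is optimal for Haar designs [6], [7]. Maillard, Krzakala, Lu and Zdeborová identified the resulting matrix with a Bethe Hessian. They conjectured that, for rotationally invariant designs, it has the best overlap among *all* spectral methods, including those not of the form (1) [8, Conjecture 2].

Zhang, Ji, Venkataramanan and Mondelli computed the overlap of (1) for correlated Gaussian designs [9] and, for a class of functions $f$, for orthogonally invariant designs [10]. They optimize the threshold rather than the overlap, and they leave deterministic designs open. Dudeja and Bakhshizadeh [11] showed that a Gaussian signal can substitute for much of the randomness of the design. Their result covers finitely many linearized message passing steps with subsampled Hadamard matrices.

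Bousseyroux and Potters [1] asked how the directions $a_k$ should be chosen. In the real noiseless case, they observed that orthogonal directions give no overlap, whereas Gaussian directions confined to a suitable subspace give about $0.32\,T/N$ even when $T\ll N$. This raises the question of whether another design, or another spectral method, can do better. (The influence of the singular values of $A$ on expectation propagation is studied in [12].)

We answer this question for all incoherent designs. For each such design we find the optimal spectral method and its overlap, which proves a precise form of the conjecture of [8] without any invariance assumption. We then find the optimal design for every channel and every $\delta$. In particular, the constant $0.32$ of [1] cannot be improved by any incoherent design.

Section II states the results and Section III proves them. Standard tools are recalled in Appendix A, and three lemmas are proved in Appendix B.

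**Conventions.** We write $G=AA^*$, $s_k=s(m_k)$ and

$$\tau(\Phi)=\tfrac1N\mathbb E\operatorname{Tr}\Phi,\qquad \omega(\Phi)=\tfrac1N\mathbb E[x^*\Phi x].$$

A tilde means that the $m_k$ are replaced by independent copies of $m$. We have $s>0$ almost surely and $\mathbb Es=1$, and we assume that $s$ is not constant. Random designs are independent of the signal and the noise, and we condition on them.

## II. Main Results

### A. A sum rule

A sequence of designs is **incoherent** if

$$\sup_N\|A\|<\infty,\qquad c_N:=\max_{j,k}|G_{jk}-\mathbf 1_{j=k}|\to0 .$$

No rate is required. Examples include Gaussian rows with covariance $C/N$, where $\|C\|$ is bounded and $\tau(C)=1$, as well as Haar frames, unions of mutually unbiased bases, and coded diffraction patterns with random phase masks.

We must also say what a spectral method is. The **admissible matrices** form the smallest class of sequences of matrices, with $N$ or $T$ rows and columns, such that:

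- it contains all deterministic sequences of bounded norm;
- it contains $\operatorname{diag}(f(m_k))$ for every bounded measurable $f$;
- it is closed under sums, products, adjoints and taking the diagonal part;
- it is closed under limits in operator norm that are uniform in $N$ and in the data.

This class contains (1), its whitened and preconditioned versions, and any fixed number of linearized message passing steps with bounded preprocessing. It is closed under continuous functions of Hermitian elements.

The Bethe Hessian of [8] is

$$H=I+A^*DA,\qquad D=\operatorname{diag}(1/s_k-1).$$

Thus $I-H$ is the matrix (1) with $f=1-1/s$.

**Theorem II.1.** *Let $A$ be incoherent and let $s$ be bounded away from zero. For every admissible $N\times N$ matrix $\Phi$,*

$$\frac1N\big(x^*H\Phi x-\operatorname{Tr}\Phi\big)\to0\quad\text{in }L^1.\tag{2}$$

The right-hand term in (2) does not see matrices of small rank. Hence any part of $x$ captured by a small spectral subspace must nearly lie in the kernel of $H$.

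### B. The best spectral method for a given design

Let $\mu$ be the limit of the mean spectral law of $\tilde H$. It always exists along subsequences, and it does not involve the signal. Set

$$g(\lambda)=\int\frac{\mu(dt)}{t+\lambda},\qquad \rho(A)=1-\int\frac{\mu(dt)}{t}.\tag{3}$$

To treat channels for which $1/s$ is unbounded, we merge all outputs with $s(m)\le\varepsilon$ into one output. This gives a new channel, whose function $s_\varepsilon$ is bounded away from zero. Its Bethe Hessian is denoted $H_\varepsilon$. We put $M_\varepsilon=I-H_\varepsilon$ and $p_\varepsilon=\mathbb P(s\le\varepsilon)$.

**Theorem II.2.** *For every incoherent design and every channel, $\mu$ is carried by $(0,\infty)$ and $0\le\rho(A)<1$. Moreover:*

*(a) Let $M$ be a Hermitian admissible $N\times N$ matrix with limiting spectral law $\nu$. For every closed set $J$ and every $\lambda>0$,*

$$\frac{\|\mathbf 1_J(M)x\|^2}{\|x\|^2}\le1-g(\lambda)+\sqrt{\nu(J)/\lambda}+o_{\mathbb P}(1).\tag{4}$$

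*If $J$ contains no atom of $\nu$, the largest overlap of an eigenvector with eigenvalue in $J$ is at most $\rho(A)+o_{\mathbb P}(1)$. This applies in particular to all outliers.*

*(b) For $\varepsilon,\theta>0$, the projector $\Pi=\mathbf 1_{(1-\theta,\infty)}(M_\varepsilon)$ satisfies*

$$\frac{\operatorname{rank}\Pi}{N}\le\theta+o_{\mathbb P}(1),\qquad \frac{\|\Pi x\|^2}{\|x\|^2}\ge\rho(A)-\frac{2\delta p_\varepsilon}{\theta}-o_{\mathbb P}(1).$$

*(c) Suppose that a starting vector $x_0=\sqrt\lambda\,x+\xi$ is given, with $\xi$ an independent standard Gaussian vector. Every admissible $\Phi$ satisfies*

$$\liminf_N\tfrac1N\mathbb E\|x-\Phi x_0\|^2\ge g(\lambda).$$

*The filter $\sqrt\lambda\,((H_\varepsilon)_++\lambda)^{-1}$ attains this bound as $\varepsilon\to0$.*

By (b), a leading eigenspace of dimension $o(N)$ attains $\rho(A)$. By (c), a single vector attains it given arbitrarily weak side information. One of these provisos is unavoidable in general, because a design with many mutually orthogonal blocks leaves one phase per block undetermined. For the optimal design below, the leading eigenvector suffices.

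The proof also shows that the observed spectrum of $H$ converges to $\mu$. So (3) lets the experimenter estimate the overlap without knowing $x$. For an orthonormal basis, (3) gives $1-\mathbb Es=0$, in agreement with [1].

### C. The overlap for rotationally invariant designs

For $u\ge0$, define

$$v(u)=\mathbb E\frac{s}{1+us},\qquad \gamma(u)=\frac1{v(u)}-1-u,\qquad \eta(u)=\gamma(u)v(u)=\mathbb E\frac{1-s}{1+us}.\tag{5}$$

For any random variable $X\ge0$ of mean one, let $\gamma_X$ be defined like $\gamma$, with $X$ in place of $s$.

**Theorem II.3.** *Let $A$ be almost surely incoherent, with a law invariant under left multiplication by orthogonal (or unitary) matrices. Suppose that the spectral law of $G$ converges almost surely to that of a variable $\mathsf G$. Then $\rho(A)=\delta\,\eta(u)$, where $u$ is the largest nonnegative solution of*

$$u=\gamma_{\mathsf G}(\gamma(u)).$$

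*In particular, $\rho(A)>0$ if and only if $\operatorname{Var}(\mathsf G)\operatorname{Var}(s)>1$.*

For Gaussian rows with covariance $C/N$, we have $\operatorname{Var}\mathsf G=\tau(C^2)/q$. In the real noiseless case the threshold is therefore $q_c=2\tau(C^2)$, as conjectured in [1]. That this threshold can be reached is known from [9]. Theorem II.2 gives the converse for all admissible methods.

### D. The best design

The function $\eta$ has a unique maximizer $u_*$. Put

$$\eta_*=\eta(u_*),\qquad \delta_*=1+u_*/\gamma(u_*),$$

and let $u_\delta$ be the largest nonnegative solution of $u=(\delta-1)\gamma(u)$. A *Haar frame of dimension $n$* is the design $\sqrt{T/n}\,[V\ \ 0]$, where $V$ is a uniformly distributed $T\times n$ isometry.

**Theorem II.4.** *For every channel, every $\delta$ and every incoherent design,*

$$\rho(A)\le\rho_{\max}(\delta):=\begin{cases}\delta\,\eta_*,&\delta\le\delta_*,\\ \delta\,\eta(u_\delta),&\delta\ge\delta_*.\end{cases}\tag{6}$$

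*Equality holds for the Haar frame of dimension $n=\min(N,\lfloor T/\delta_*\rfloor)$. For this design, the overlap of the leading eigenvector of $M_\varepsilon$ converges in probability to $\rho_{\max}(\delta)$ as $N\to\infty$ and then $\varepsilon\to0$.*

Thus one measurement gives a spectral method at most $\eta_*$ degrees of freedom of the signal.

The projected Gaussian design of [1] corresponds to $(T/n)\,\eta(u)=u/(1+u)$; see [5, Theorem 1]. It can reach $u=u_*$, and is then optimal, whenever $\delta\le\delta_G:=u_*/((1+u_*)\eta_*)$. For noiseless measurements, numerical evaluation of (5) gives:

| | $u_*$ | $\eta_*$ | $\delta_G$ | $\delta_*$ |
|---|---|---|---|---|
| real | 1.65 | 0.3196 | 1.95 | 2.33 |
| complex | 1.39 | 0.196 | 2.97 | 3.39 |

These bounds concern spectral methods and incoherent designs. They do not restrict nonlinear algorithms, or holographic designs made of nearly parallel vectors.

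## III. Proof of Results

### A. Preliminary reductions

Write $m_k$ as a measurable function of $(|z_k|,w_k)$, where the $w_k$ are independent standard real Gaussians.

*Words.* A *word* is a product

$$W=B_rF_r\cdots B_1F_1B_0,\qquad F_i=\operatorname{diag}(f_i(z_k,w_k)).$$

Here the $B_i$ are deterministic with bounded norms, and the $f_i$ are bounded, measurable and radial in $z$. The word is *smooth* if the $f_i$ have bounded continuous derivatives up to order two.

The diagonal part of $W$ is the average of $SWS$ over diagonal sign matrices $S$. Every admissible matrix is therefore a uniform limit of finite sums of averages of words whose $f_i$ are functions of $m$. Our estimates for words are uniform over the $B_i$ with given norm bounds, so they extend to admissible matrices.

*Unit norms.* Normalizing the rows changes $A$ by $o(1)$ in operator norm. It changes each $f(m_k)$ by $o(1)$ in $L^2$, uniformly in $k$, as one sees by approximating with a continuous function of $(z,w)$. By Lemma B.1(b), we may assume $G_{kk}=1$.

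*Merged channels.* We may work along subsequences on which the limit $\mu_\varepsilon$ exists for the countably many $\varepsilon$ under consideration. By the rank inequality, $\mu_\varepsilon$ and $\mu$ are at Kolmogorov distance at most $\delta p_\varepsilon$.

### B. Proof of Theorem II.1

Let $\Phi=B_rF_r\cdots F_1B_0$ be a smooth word. Split

$$F_i=F_i^{(k)}+f_i(z_k,w_k)\,e_ke_k^*,$$

where $F_i^{(k)}$ has a zero in position $k$. Expanding the product gives

$$a_k^*\Phi x=\sum_{I\subseteq\{1,\dots,r\}}f_I(z_k,w_k)\,p_{k,I},\qquad f_I=\prod_{i\in I}f_i.\tag{7}$$

Here $p_{k,I}$ is obtained from $a_k^*\Phi x$ by putting $e_ke_k^*$ in place of $F_i$ for $i\in I$, and $F_i^{(k)}$ for $i\notin I$. It does not depend on $w_k$.

Let $\nabla_k$ denote differentiation in $x$ along the line $\mathbb Ka_k$. Lemma B.2 shows that $p_{k,I}$ is nearly affine along this line:

$$\sum_k|p_{k,I}|^2\le C_0\|x\|^2,\qquad \sum_k\|\nabla_k^2p_{k,I}\|^2\le Cc_N^2(T+\|x\|^2).\tag{8}$$

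The constant $C_0$ does not depend on the derivatives of the $f_i$.

Gaussian integration by parts gives

$$\mathbb E[x^*\Phi x]=\mathbb E\operatorname{Tr}\Phi+\sum_{k,I}\mathbb E\big[\partial_zf_I(z_k,w_k)\,p_{k,I}\big],$$

where $\partial_z$ is the Wirtinger derivative in the complex case. Adding $x^*A^*DA\Phi x=\sum_k\bar z_kD_k\,a_k^*\Phi x$, we obtain

$$\omega(H\Phi)-\tau(\Phi)=\frac1N\sum_{k,I}\mathbb E\big[h_I(z_k,w_k)\,p_{k,I}\big],\qquad h_I=\partial_zf_I+\bar z\Big(\frac1s-1\Big)f_I.$$

By symmetry, $\mathbb Eh_I=0$. In the complex case we also have $\mathbb E[\bar Zh_I]=0$. A scalar integration by parts gives

$$\beta_I:=\mathbb E[Zh_I]=\mathbb E\Big[(|Z|^2-1)f_I+|Z|^2\Big(\frac1s-1\Big)f_I\Big]=\mathbb E\Big[\Big(\frac{|Z|^2}{s}-1\Big)f_I\Big].$$

Hence $h_I-\beta_I\bar z$ integrates to zero against every real-affine function of $z$.

The pair $(z_k,w_k)$ is independent of $x-z_ka_k$ and of $(w_j)_{j\ne k}$. Condition on the latter variables and apply the second-order Poincaré inequality. This yields

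$$\big|\mathbb E[(h_I-\beta_I\bar z_k)\,p_{k,I}]\big|\le C\big(\mathbb E\|\nabla_k^2p_{k,I}\|^2\big)^{1/2}.$$

Summing over $k$ and using (8), we get

$$\limsup_N|\omega(H\Phi)-\tau(\Phi)|\le C_1\max_I|\beta_I|,\tag{9}$$

where $C_1$ does not depend on the derivatives of the $f_i$.

Now let the $f_i$ be bounded functions of $m$. Approximate them in $L^2$ by smooth radial functions with the same bounds. By Lemma B.1(b), inequality (9) passes to the limit. In that limit $\beta_I=0$, by the definition of $s$. Lemma B.1(c) turns the convergence of means into (2). ∎

### C. Proof of Theorem II.2

Suppose first that $s$ is bounded away from zero. By Lemma B.1(c), the spectral law of $H$ converges in probability to $\mu$. Applying (2) to $\Phi=\varphi(H)$, with $\varphi$ continuous, gives

$$\tfrac1N\,x^*H\varphi(H)x\to\int\varphi\,d\mu .$$

Taking $\varphi\ge0$ supported in $(-\infty,0]$, and then narrow bumps at $0$, shows that $\mu((-\infty,0])=0$. Since $\|x\|^2/N\to1$, the spectral measure of $x/\sqrt N$ under $H$ converges in probability to

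$$\frac{\mu(dt)}t+\text{an atom of mass }\rho(A)\text{ at }0.\tag{10}$$

In particular, $\rho(A)\ge0$ and $\mu([0,\theta])\le\theta$.

Put $K=(H_++\lambda)^{-1}$, where $H=H_+-H_-$. Then $(H+\lambda)K=I-H_-K$, and $\omega(H_-^2)\to0$ by (10). The sum rule therefore gives

$$\omega(\Phi)=\tau(K\Phi)+\lambda\,\omega(K\Phi)+o(1).\tag{11}$$

Introduce the positive semidefinite form

$$\langle\Phi,\Psi\rangle=\tau(\Phi^*\Psi)+\lambda\,\omega(\Phi^*\Psi)=\tfrac1N\mathbb E[(\Phi x_0)^*\Psi x_0].$$

Equation (11) says that $\omega(\Phi)=\langle K,\Phi\rangle+o(1)$. Taking $\Phi=I$ and $\Phi=K$ gives $\lambda\langle K,K\rangle\to1-g(\lambda)$. Expanding the square, we find

$$\tfrac1N\mathbb E\|x-\Phi x_0\|^2=g(\lambda)+\langle\Phi-\sqrt\lambda K,\Phi-\sqrt\lambda K\rangle+o(1).\tag{12}$$

Now take a general channel. Since $\mu_\varepsilon\to\mu$ in Kolmogorov distance, $\mu$ is carried by $(0,\infty)$ and $g(\lambda)=\lim_\varepsilon g_\varepsilon(\lambda)\le1$. This gives $0\le\rho(A)<1$.

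For (b), apply (10) to $H_\varepsilon$. The rank bound follows from $\mu_\varepsilon([0,\theta])\le\theta$. The overlap is asymptotically at least $1-\int_{t\ge\theta}\mu_\varepsilon(dt)/t$. The integrand has total variation $2/\theta$, so replacing $\mu_\varepsilon$ by $\mu$ costs at most $2\delta p_\varepsilon/\theta$.

For (c), replace in $\Phi$ every output with $s(m_k)\le\varepsilon$ by one fixed value. The result is admissible for the merged channel, so (12) applies to it. By Lemma B.1(b), the replacement changes the error by an amount that vanishes with $\varepsilon$, uniformly in $N$. This proves the lower bound, and (12) also proves attainment.

For (a), let $\Phi=\varphi(M)$, where $\varphi$ is continuous and $\mathbf 1_J\le\varphi\le1$. Apply (c) to all real multiples of $\Phi$. Since $\Phi^2\preceq\Phi$, we obtain

$$\omega(\Phi)^2\le(1-g(\lambda))\big(\omega(\Phi)+\tau(\Phi)/\lambda\big)+o(1).$$

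Hence $\omega(\Phi)\le1-g(\lambda)+\sqrt{\tau(\Phi)/\lambda}+o(1)$. Lemma B.1(c) and the limit $\varphi\downarrow\mathbf 1_J$ give (4).

If $J$ contains no atom, cover its intersection with a bounded interval containing the spectra by finitely many closed intervals of $\nu$-mass at most $\lambda^2$. Apply (4) to each of them and let $\lambda\to0$. ∎

### D. Proof of Theorem II.3

Suppose first that $s$ is bounded away from zero. Inside scalar expectations we write $D=1/s-1$, so $\mathbb ED>0$. For large $\lambda$,

$$1-(1+\lambda)g(\lambda)=\delta e,\qquad e:=\lim\tfrac1T\operatorname{Tr}\big[G\tilde D(1+\lambda+G\tilde D)^{-1}\big].$$

The matrices $G$ and $\tilde D$ are asymptotically free. Define small numbers $b,c>0$ by

$$\mathbb E\frac{b\mathsf G}{1+b\mathsf G}=\mathbb E\frac{cD}{1+cD}=e.$$

Multiplicativity of the $S$-transform reads $e=(1+\lambda)\,bc\,(1-e)$.

Put $c=1/(1+u)$. Then $e=\eta(u)$ and $c(1-e)=v(u)$, so $b=\gamma(u)/(1+\lambda)$. Since $b/e=1+b+\gamma_{\mathsf G}(b)$, we arrive at

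$$1-(1+\lambda)g(\lambda)=\delta\eta(u),\qquad u=\lambda+(1+\lambda)\,\gamma_{\mathsf G}\Big(\frac{\gamma(u)}{1+\lambda}\Big).\tag{13}$$

By Appendix A, the right side of the second equation is concave in $u$, positive at $0$ and sublinear. So this equation has a unique positive root $u(\lambda)$, which is simple and analytic in $\lambda>0$. Analytic continuation extends (13) to all $\lambda>0$. Letting $\varepsilon\to0$ extends it to all channels.

By concavity, that right side is at least $\gamma_{\mathsf G}(\gamma(u))$. Hence $u(\lambda)$ dominates every solution at $\lambda=0$, and it converges to the largest one as $\lambda\to0$. The threshold follows because $\gamma$ is strictly concave and $\gamma_{\mathsf G}\circ\gamma$ has slope $\operatorname{Var}(\mathsf G)\operatorname{Var}(s)$ at zero. ∎

### E. Proof of Theorem II.4

A general design has no single parameter $u$. The next proposition replaces it by a random one, which satisfies two constraints.

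**Proposition III.1.** *Let $s$ be bounded away from zero, let $\lambda>0$ and write $g=g(\lambda)$. There is a real random variable $u$ such that*

$$1-(1+\lambda)g\le\delta\,\mathbb E[\eta(u);u>0],\tag{14}$$

$$\delta\,\mathbb E[\eta(u)v(u);u>0]\le g(1-g).\tag{15}$$

*Proof.* For $\sigma>0$, set

$$R=(H+\lambda+i\sigma)^{-1},\qquad Q=ARA^*,\qquad r_k=Q_{kk}.$$

A superscript $(k)$ means that $D_k$ is set to zero. Define $u_k$ by $1+u_k=1/Q^{(k)}_{kk}$. The Sherman–Morrison formula gives

$$r_k=\frac1{u_k+1/s_k},\qquad Q_{kj}=(1+u_k)r_kQ^{(k)}_{kj},\qquad Q_{jk}=(1+u_k)r_kQ^{(k)}_{jk}.\tag{16}$$

*Step 1: the limit law.* In this step the data are independent, so $u_k$ is independent of $s_k$. The trace norm of $R-K$ is at most $C(\sigma N+\operatorname{Tr}H_-/\sigma)$, and $\tilde\tau(H_-)\to0$. If $\sigma=\sigma_N\to0$ slowly enough, its expectation is $o(N)$. It follows that

$$\sum_k\mathbb E|r_k-a_k^*Ka_k|=o(N).$$

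The numbers $a_k^*Ka_k$ lie in a fixed compact subset of $(0,\infty)$. Choose $k$ uniformly at random, and pass to a subsequence along which $(a_k^*Ka_k,s_k)$ converges in law to some $(r,s)$. Then $u_k$ converges jointly to $u=1/r-1/s$, which is independent of $s$. We have $1+us>0$, and averaging over $s$ gives $1+u>0$.

Taking the trace of $R(H+\lambda+i\sigma)=I$ and passing to the limit gives $1-(1+\lambda)g=\delta\,\mathbb E[Dr]$. Moreover,

$$\mathbb E[Dr\mid u]=\mathbb E_s\frac{1-s}{1+us}=\frac u{1+u}\,\mathbb E_s\frac{(1-s)^2}{1+us}.$$

This equals $\eta(u)$ for $u>0$ and is nonpositive otherwise, which proves (14).

*Step 2: a test matrix.* The functions in (5) extend analytically to $\operatorname{Re}u>0$. Let $\chi$ be smooth, real and compactly supported in this half-plane, with $0\le\chi\le v$ on $(0,\infty)$. Set

$$X=\operatorname{diag}(\chi(u_k)),\qquad Y=\operatorname{diag}(\chi(u_k)\gamma(u_k)),$$

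$$W=A^*XDA,\qquad W'=A^*(\operatorname{Re}Y)A,\qquad \kappa=\delta\,\mathbb E[\chi(u)\eta(u)].$$

For fixed $\sigma$, the matrices $W$ and $W'$ are admissible, since $u_k$ is a continuous function of $(r_k,D_k)$ on a fixed compact set. We slow $\sigma_N$ down further so that (11), Lemma B.1(c) and Lemma B.3 still hold for the finitely many matrices used below. In particular, their traces may be computed with independent data. Step 1 and Lemma B.3 then give

$$\tau(KW)\to\kappa,\qquad\tau(KW')\to\kappa,\qquad\omega(W)\to0,\qquad\omega(W^2)\to\delta\,\mathbb E[\chi^2]\,\mathbb ED,$$

$$\tau(KW^2)-\tau(KW'^2)\to\delta\,\mathbb E[\chi^2(D^2-\gamma^2)r].$$

Since $1-Dr=(1+u)r$, we have $\mathbb E_s[D-D^2r+\gamma^2r]=(1+u+\gamma)\gamma v=\gamma$. Therefore

$$\big[\omega(W^2)-\tau(KW^2)\big]+\tau(KW'^2)\to\delta\,\mathbb E[\chi^2\gamma]\le\kappa.\tag{17}$$

*Step 3: two Cauchy–Schwarz inequalities.* Note that $0<g<1$. Since $K\succeq0$, we have $\tau(KW'^2)\ge\kappa^2/g-o(1)$.

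Next, (11) and its adjoint give

$$\omega(\Phi^*\Psi)-\tau(K\Phi^*\Psi)=\lambda\,\omega(\Phi^*\Psi K)+o(1)=\lambda\langle\Phi K,\Psi K\rangle+o(1).$$

The last form is positive semidefinite. Applying it to $I$ and $W$ gives

$$\omega(W^2)-\tau(KW^2)\ge\kappa^2/(1-g)-o(1).$$

By (17), $\kappa^2/(g(1-g))\le\kappa$, so $\kappa\le g(1-g)$. Letting $\chi$ increase to $v$ on $(0,\infty)$ proves (15). ∎

*The upper bound.* For $u>0$ and $r=1/(u+1/s)$,

$$\frac{\eta'(u)}{v'(u)}=\frac{\mathbb E[Dr^2]}{\mathbb E[r^2]}.$$

The derivative of this ratio is $-2\operatorname{Cov}(D,r)$ under the law tilted by $r^2$. It is positive, because $r$ decreases with $D$. As $v$ is decreasing, $\eta$ is a strictly concave function of $v\in(0,1)$. It is positive and tends to zero at both ends, so $u_*$ is unique.

Let $u_0=\max(u_*,u_\delta)$. Since $u/\gamma(u)$ is increasing, $u_0=u_*$ exactly when $\delta\le\delta_*$. The function $1/\eta$ is convex in $v$, and its tangent at $v(u_0)$ gives constants $\alpha\ge0$ and $\beta>0$ such that

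$$\beta\,\eta(u)-\alpha\,\eta(u)v(u)\le1\quad\text{for all }u>0,\tag{18}$$

with equality at $u_0$.

For $\varepsilon\le1$, the functions $\eta$ and $v$ of the merged channel differ from the original ones by at most $p_\varepsilon$. Combine (14), (15) and (18) for the merged channel, then let $\varepsilon\to0$ and $\lambda\to0$. With $\rho=\rho(A)$, we obtain

$$\rho\,\big(\beta-\alpha(1-\rho)\big)\le\delta.\tag{19}$$

If $\delta\le\delta_*$, then $\alpha=0$ and $\beta=1/\eta_*$, so (19) is (6).

If $\delta>\delta_*$, then $1-v(u_0)=(u_0+\gamma(u_0))v(u_0)=\delta\eta(u_0)$. So (19) is an equality at $\rho=\rho_{\max}(\delta)$. Its left side is strictly larger for larger $\rho$, which again gives (6).

*Attainment.* For the stated Haar frame, $T/n\to\delta'=\max(\delta,\delta_*)>1$ and $\gamma_{\mathsf G}(b)=(\delta'-1)b$. Theorem II.3 gives $\rho(A)=\delta\eta(u_0)$.

It remains to isolate one eigenvector. Use the merged channel with small $\varepsilon$. The second equation of (13) becomes

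$$u=\lambda+(\delta'-1)\gamma_\varepsilon(u).$$

At $\lambda=0$ it has a simple positive root $u^\varepsilon$, and $u^\varepsilon\to u_0$ as $\varepsilon\to0$. Thus $g_\varepsilon$ extends real-analytically through $\lambda=0$. By Stieltjes inversion, $\mu_\varepsilon$ is carried by $[2\theta,\infty)$ for some $\theta\in(0,1/2)$.

We have $H_\varepsilon=I$ outside the probed subspace $\mathbb K^n$. Let $x'$ be the component of $x$ in $\mathbb K^n$, and condition on $(x,z,w)$. Then $V$ maps $x'^\perp$ onto a uniform $(n-1)$-dimensional subspace of $z^\perp$. This subspace can be realized as $\operatorname{ran}P\cap z^\perp$, where $P$ is an independent Haar projector of rank $n$.

On $x'^\perp$, the quadratic form of $H_\varepsilon$ is therefore at least the smallest eigenvalue of $I+(T/n)PD_\varepsilon P$. By strong convergence (Appendix A), this eigenvalue exceeds $\theta$ with probability tending to one. So $H_\varepsilon$ has at most one eigenvalue below $\theta$. By (10) it has exactly one, and the overlap of its eigenvector tends to $\delta\eta_\varepsilon(u^\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

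## Appendix A. Reminder on Gaussian Calculus and Transforms

**Gaussian inequalities.** For a standard Gaussian vector in any dimension and $p\in\{2,4\}$,

$$\mathbb E|F-\mathbb EF|^p\le C\,\mathbb E\|\nabla F\|^p$$

(see [15]). Applying the case $p=2$ twice shows that $F$ is within $C(\mathbb E\|\nabla^2F\|_F^2)^{1/2}$ of an affine function in $L^2$. We call this the second-order Poincaré inequality.

For centered Gaussian vectors $\zeta,\zeta'$ with covariances $\Sigma,\Sigma'$, interpolation gives

$$|\mathbb EF(\zeta)-\mathbb EF(\zeta')|\le\tfrac12\sup\sum_{j,k}|\Sigma_{jk}-\Sigma'_{jk}|\,|\partial_j\partial_kF|.$$

**Random matrices.** A Hermitian perturbation of rank $r$ changes the spectral distribution function by at most $r/N$.

Independent Hermitian matrices with bounded norms and limiting spectral laws are asymptotically free if one of them is rotationally invariant. If their limiting means are nonzero, the $S$-transform of their product is the product of their $S$-transforms [16]. Here $S(y)=\psi^{-1}(y)(1+y)/y$, with $\psi(t)=\mathbb E[tX/(1-tX)]$.

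We also use strong convergence in the following form. Let $D$ be diagonal, with an empirical law converging to a compactly supported law whose support contains all its entries. Let $P$ be an independent Haar projector whose relative rank converges in $(0,1)$. Then, with probability tending to one, the spectrum of $PDP$ lies in any given neighborhood of the support of its limiting law. The complex case is in [13]. The real case follows from [14], since $P$ is a continuous function of a Wishart matrix.

**The transform $\gamma_X$.** A harmonic mean of affine functions is concave, so $\gamma_X$ is concave. It is nonnegative by Jensen's inequality, hence nondecreasing. Direct computation gives

$$\gamma_X(0)=0,\qquad\gamma_X'(0)=\operatorname{Var}X,\qquad\lim_{u\to\infty}\frac{\gamma_X(u)}u=\frac1{\mathbb P(X>0)}-1.$$

For $X=s$, the function is analytic on $(0,\infty)$, nonzero and sublinear. It is therefore strictly concave.

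## Appendix B. Some Useful Lemmas

Throughout, $A$ is incoherent with unit rows. Hence $\sum_j|G_{jk}|^2=(G^2)_{kk}\le\|G\|$.

**Lemma B.1.** *Let $W$ be a word with $N$ columns.*

*(a) If $W$ is smooth, then $\sum_j\mathbb E|(Wx)_j|^4\le CN$.*

*(b) Let $W'$ be obtained by replacing the $F_i$ by uniformly bounded random diagonal matrices $F_i'$. As $\max_i\mathbb E\|F_i-F_i'\|_F^2/N\to0$, we have, uniformly in $N$,*

$$\tfrac1N\mathbb E\|(W-W')x\|^2+\tfrac1N\mathbb E\|W-W'\|_F^2\to0.$$

*(c) If $W$ is $N\times N$, then $x^*Wx/N-\omega(W)$ and $\operatorname{Tr}W/N-\tau(W)$ tend to zero in $L^1$. Moreover, $\tau(W)-\tilde\tau(W)\to0$.*

*Proof.* Write $W=L_iF_iR_i$ for each $i$. Parts (a) and (b) are proved by induction on the length.

(a) The vector $Wx$ is odd in $x$, so it has mean zero. The gradient of its $j$th entry with respect to $(x,w)$ satisfies

$$\|\nabla(Wx)_j\|^2\le C+C\sum_{i,l}|(L_i)_{jl}|^2\,|(R_ix)_l|^2.$$

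The matrix $(|(L_i)_{jl}|^2)$ has bounded row and column sums. Hence

$$\sum_j\|\nabla(Wx)_j\|^4\le CN+C\sum_{i,l}|(R_ix)_l|^4,$$

and the $L^4$ Poincaré inequality completes the induction.

(b) Telescoping gives $W-W'=\sum_iL_i'(F_i-F_i')R_i$ with bounded $L_i'$. This proves the Frobenius bound. By induction, $R_ix/\sqrt N$ is arbitrarily close in $L^2$ to $R''x/\sqrt N$ for some smooth word $R''$. By (a) and Cauchy–Schwarz,

$$\mathbb E\|(F_i-F_i')R''x\|^2\le C\big(N\,\mathbb E\|F_i-F_i'\|_F^2\big)^{1/2}.$$

(c) By (b), we may assume that $W$ is smooth. The squared gradient of $\operatorname{Tr}W$ is $O(N)$. That of $x^*Wx$ is at most

$$C\|x\|^2+C\sum_{i,l}|(L_i^*x)_l|^2|(R_ix)_l|^2,$$

whose mean is $O(N)$ by (a). The Poincaré inequality gives the two concentration claims.

For the last claim, view $\operatorname{Tr}W$ as a function of $z\in\mathbb K^T$. For $j\ne k$, a mixed derivative in $z_j,z_k$ is bounded by a fixed number of terms $C|U_{jk}||U'_{kj}|$. The matrices $U,U'$ have bounded norms and do not depend on $j,k$, so the sum over $j\ne k$ is $O(N)$. Interpolating between the covariances $G$ and $I$ gives $|\tau(W)-\tilde\tau(W)|\le Cc_N$. ∎

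**Lemma B.2.** *The coefficients $p_{k,I}$ of (7) satisfy (8).*

*Proof.* Let $R_i=B_{i-1}F_{i-1}\cdots B_0$ for $i\le r$, and let $R_{r+1}=A\Phi$. Let $R_i'$ be the same product after the replacements that define $p_{k,I}$. Put

$$b_k=\sum_{i\le r+1}|(R_ix)_k|,\qquad d_k^2=\sum_j|G_{jk}|^2b_j^2\ \ge\ b_k^2.$$

Then $\sum_kd_k^2\le\|G\|\sum_jb_j^2\le C_0\|x\|^2$.

Let $i_0=\min(I\cup\{r+1\})$. For $i\le i_0$, telescoping gives $\|R_i'x-R_ix\|\le C_0b_k$. For $i>i_0$, the product contains the factor $e_ke_k^*$, so

$$\|R_i'x\|\le C_0|(R'_{i_0}x)_k|\le C_0b_k,$$

after enlarging $C_0$. In either case,

$$|p_{k,I}|\le C_0b_k,\qquad\sum_j|G_{jk}|^2|(R_i'x)_j|^2\le Cd_k^2.$$

This proves the first bound in (8).

Now differentiate along a unit vector of $\mathbb Ka_k$. The first derivative of $F_i^{(k)}$ has entries $O(|G_{jk}|\mathbf 1_{j\ne k})$, so its norm is $O(c_N)$. The second derivative has entries $O(c_N|G_{jk}|)$. The second derivative of $p_{k,I}$ contains three kinds of terms.

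- One derivative falls on $x$ and one on a diagonal factor. Such a term is $O(c_N)$.
- The derivatives fall on two different diagonal factors. The right one produces a vector of norm $O(d_k)$, and the left one contributes a factor $O(c_N)$.
- Both fall on the same diagonal factor. Such a term is $O(c_Nd_k)$.

Hence $\|\nabla_k^2p_{k,I}\|\le Cc_N(1+d_k)$, which gives the second bound. ∎

**Lemma B.3.** *In the setting of Proposition III.1, fix $\sigma>0$. With the true data,*

$$\omega(W)\to0,\qquad\omega(W^2)-\frac{\mathbb ED}N\sum_k\mathbb EX_k^2\to0.\tag{20}$$

*With independent data,*

$$\tilde\tau(RW^2)-\tilde\tau\big(R(A^*YA)^2\big)-\frac1N\sum_k\mathbb E\big[(X_k^2D_k^2-Y_k^2)r_k\big]\to0.\tag{21}$$

*Proof.* View diagonal matrices as vectors. The first two derivatives of $Q$ with respect to $D$, in a direction $h$, are $-QhQ$ and $2QhQhQ$. The $\ell^p$ norm of the diagonal of a matrix is at most its Schatten $p$-norm. Moreover $u_k=1/r_k-1-D_k$, and $|r_k|$ is bounded below. Consequently

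$$\|dX[h]\|_p\le C\|h\|_p\quad(p=1,2,\infty),\qquad\|d^2X[h,h]\|_2\le C\|h\|_\infty\|h\|_2,\tag{22}$$

and the same bounds hold for $Y$.

*Proof of (21).* Define

$$\mathcal B(\Theta,\Theta')=\frac1N\sum_{j\ne k}\mathbb E[\Theta_kQ_{kj}\Theta'_jG_{jk}].$$

The left side of (21) equals $\mathcal B(\Delta,XD)+\mathcal B(Y,\Delta)$, where $\Delta=XD-Y$.

In the first term, fix $k$ and replace $X_j$ by $X_j^{(k)}$. By (22), the sum over $j$ changes by $O(c_N)$. By (16), the result depends on $s_k$ only through $\Delta_kr_k$, and

$$\mathbb E_{s_k}[\Delta_kr_k]=\chi(u_k)\big(\eta(u_k)-\gamma(u_k)v(u_k)\big)=0.$$

The second term is treated in the same way, using the columns of $Q$.

*Proof of (20).* Let $n_k=D_kz_k$. Then

$$N\omega(W)=\sum_k\mathbb E[X_kD_k|z_k|^2],$$

$$N\omega(W^2)=\sum_k\mathbb E[X_k^2|n_k|^2]+\sum_k\mathbb E[\bar n_kX_k\ell_k],\qquad \ell_k=\sum_{j\ne k}G_{kj}X_jn_j.$$

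We have $\mathbb E[D|Z|^2]=0$ and $\mathbb E|n_k|^2=\mathbb E[D^2s]=\mathbb ED$. With symmetry, the first identity shows that $\bar n_k$ integrates to zero against real-affine functions of $z_k$.

Inside $X$ and $\ell_k$ only, replace $D_j$ and $n_j$ by $L^4$ approximations that are bounded functions of $(z_j,w_j)$ with two bounded derivatives, keeping the same bound on $D_j$. By (22) and Hölder's inequality, this changes the sums by an arbitrarily small multiple of $N$, uniformly in $N$. Next, replace $X_j$ by $X_j^{(k)}$ in $\ell_k$. By the $\ell^1$ bound in (22), this changes $\ell_k$ by $O(c_N)$. Now $X_k$ and $\ell_k$ do not depend on $w_k$, and $\sum_k|\ell_k|^2=O(N)$.

Along $\mathbb Ka_k$, the smoothed vectors $(D_j)_{j\ne k}$ and $(n_j)_{j\ne k}$ have first derivatives that are $O(c_N)$ in $\ell^\infty$ and $O(1)$ in $\ell^2$. Their second derivatives are $O(c_N)$ in $\ell^2$. By (22), the same holds for $X^{(k)}$ and for $(X_j^{(k)}n_j)_{j\ne k}$. Therefore

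$$\|\nabla_kX_k\|\le Cc_N,\qquad\|\nabla_k^2(X_k\ell_k)\|\le Cc_N(1+|\ell_k|).$$

The first bound lets us factor the expectations in the diagonal sums, with a total error $O(c_NN)$. The second bound and the second-order Poincaré inequality give $\sum_k\mathbb E[\bar n_kX_k\ell_k]=O(c_NN)$. This proves (20). ∎

## References

[1] P. Bousseyroux and M. Potters, "Spectral initialization for high-dimensional phase retrieval with biased spatial directions," arXiv:2403.15548.

[2] P. Netrapalli, P. Jain and S. Sanghavi, "Phase retrieval using alternating minimization," *IEEE Trans. Signal Process.*, 2015.

[3] Y. M. Lu and G. Li, "Phase transitions of spectral initialization for high-dimensional non-convex estimation," *Inf. Inference*, 2020.

[4] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

[5] W. Luo, W. Alghamdi and Y. M. Lu, "Optimal spectral initialization for signal recovery with applications to phase retrieval," *IEEE Trans. Signal Process.*, 2019.

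[6] J. Ma, R. Dudeja, J. Xu, A. Maleki and X. Wang, "Spectral method for phase retrieval: an expectation propagation perspective," arXiv:1903.02505.

[7] R. Dudeja, M. Bakhshizadeh, J. Ma and A. Maleki, "Analysis of spectral methods for phase retrieval with random orthogonal matrices," *IEEE Trans. Inf. Theory*, 2020.

[8] A. Maillard, F. Krzakala, Y. M. Lu and L. Zdeborová, "Construction of optimal spectral methods in phase retrieval," arXiv:2012.04524.

[9] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, "Spectral estimators for structured generalized linear models via approximate message passing," arXiv:2308.14507.

[10] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, "Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing," arXiv:2602.09240.

[11] R. Dudeja and M. Bakhshizadeh, "Universality of linearized message passing for phase retrieval with structured sensing matrices," arXiv:2008.10503.

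[12] J. Ma, J. Xu and A. Maleki, "Towards designing optimal sensing matrices for generalized linear inverse problems," *IEEE Trans. Inf. Theory*, 2024.

[13] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," *Ann. Sci. Éc. Norm. Supér.*, 2014.

[14] Z. Fan, Y. Sun and Z. Wang, "Principal components in linear mixed models with general bulk," *Ann. Statist.*, 2021.

[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[16] D. Voiculescu, K. Dykema and A. Nica, *Free Random Variables*, American Mathematical Society, 1992.
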